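# A unified complexity theorem for finite-sum monotone variational inequalities: near-tight dimension-free bounds under arbitrary quadratic smoothness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone variational inequalities whose operator is a weighted sum of components, each with its own evaluation price. The increments of the components may obey any family of convex quadratic inequalities that makes every component Lipschitz. Examples are individual and mean-square smoothness, similarity, clustering and smooth dependence on the sample. Let $e(n)$ be the best worst-case error, per unit distance, of a random linear rule that estimates one increment $F(z)-F(w)$ from components of total price below $n$. Suppose the component values at the starting point are given and the domain has diameter $R$. We prove that the best dimension-free bound on the expected gap at expected cost $N$ is $R^2N^{-1}\max_{n\le N}n\,e(n)$, up to a factor $O(\log^{3/2}2N)$. The upper bound comes from one multilevel method that accepts biased estimators. The lower bound holds separately for every such family of inequalities, against all randomized methods, on bilinear problems of sufficiently large dimension. It remains valid when large blocks of coordinates can be bought at a proportional price. We also give bounds for the strongly monotone case.

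**Keywords:** extragradient method, variational inequalities, variance reduction, coordinate methods, lower bounds.

## 1. Introduction

We consider the variational inequality (VI)

$$\text{find } z^*\in\mathcal Z\ \text{ such that }\ \langle F(z^*),z-z^*\rangle+h(z)-h(z^*)\ge0\quad\forall z\in\mathcal Z.\tag{1}$$

Here $h$ is a known proper closed convex function with closed domain $\mathcal Z\subset\mathbb R^d$, and

$$F(z)=\sum_{m=1}^M a_mF_m(z).\tag{2}$$

The weights $a_m$ are known, and one evaluation of $F_m$ costs $c_m\ge1$. Two special cases are standard.

**Minimization.** For $F=\nabla f$, problem (1) is the optimality condition for $f+h$.

**Saddle point problems.** For $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$, it describes the saddle points of a convex-concave $f$.

The components may be data batches, devices, quadrature nodes, or cheap surrogates with $a_m=0$. The cost of solving (1) depends on what is known about their joint smoothness. Beznosikov, Gasnikov, Zainullina, Maslovskii and Pasechnyuk [1] showed that a single convergence proof serves many such settings. Their theorem takes an estimator and returns a rate. It leaves open which estimator to use and whether another method could do better. We answer both questions, up to a logarithmic factor, for all quadratic smoothness conditions at once.

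### 1.1. Extragradient method

The methods of Korpelevich [2] and Tseng [3] make a trial step and then correct it by an increment of $F$. Alacaoglu and Malitsky [4] replace this increment by an unbiased estimate of $F(z)-F(w)$ and pull the iterate towards the rarely updated point $w$. The coordinate, quantized and importance-sampled methods of [1] differ only in how they estimate this increment. Our theorem shows that the difficulty of this one estimation problem governs every method.

### 1.2. From estimation to VIs

- **Upper bounds.** With unit prices and $L$-Lipschitz components, variance reduction costs $O(M+\sqrt M LR^2/\varepsilon)$ [4]. Nonuniform and block sampling are developed in [5, 6], and $2/3$-powers of Lipschitz constants appear in [6]. A class of biased estimators is analysed in [7].

- **Lower bounds.** Separate constructions treat finite sums [8], similarity with coordinate compression [9], and residuals of finite-sum inclusions [10]. Each addresses particular assumptions and a span-type class of algorithms. We know of no earlier lower bound that takes the smoothness condition as an input.

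- **Structured sums.** Neighbourhoods and clusters of samples have been used in minimization [11, 12]. Optimal rules for a single integral are a classical subject [13].

- **Borrowed tools.** Our method combines the momentum of [4] with multilevel Monte Carlo debiasing [14, 15], used for optimization in [16], and with nested reference points [17]. Our hard problem builds on the classical bidiagonal chain [18] and on creation operators in Fock space [19]. Random rotation as a way to handle arbitrary algorithms for linear problems follows [20, 21].

### 1.3. Our contribution

- **A unified lower bound.** For every family of quadratic smoothness inequalities and all prices, we turn a hard instance of linear estimation into a hard high-dimensional bilinear game. The bound applies to all randomized methods. This is the main new step.

- **One near-optimal method.** A multilevel method matches this bound up to $O(\log^{3/2}2N)$ in the monotone case. With unit prices the factor is also at most $O(\log^{3/2}2M)$, whatever the accuracy.

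- **A limit on coordinate sampling.** When the conditions concern whole components, buying large coordinate blocks at a proportional price gains at most the same factor.

- **Rates that are tight up to constants.** For $k$ equal clusters with internal similarity $\delta$, the constant $\sqrt ML$ becomes $\sqrt kL+\sqrt M\delta$. For $\nu$-Hölder dependence on a point of an $s$-dimensional grid, with $s>2\nu$, it becomes $M^{1/2-\nu/s}L$.

## 2. Results

All vector norms are Euclidean, and $\operatorname{prox}_{\gamma h}(z)=\arg\min_x\{\gamma h(x)+\frac12\|x-z\|^2\}$.

### 2.1. Main assumptions

**Assumption 1.** One of the following holds.

**(M)** $F$ is monotone and $\operatorname{diam}\mathcal Z\le R$.

**(SM)** $F$ is $\mu_F$-strongly monotone and $h$ is $\mu_h$-strongly convex, where $\mu_F,\mu_h\ge0$ and $\mu=\mu_F+\mu_h>0$.

In case (M) the error is measured by
$$\operatorname{Gap}(z)=\sup_{u\in\mathcal Z}\,[\langle F(u),z-u\rangle+h(z)-h(u)].$$

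**Assumption 2.** A family $\mathcal A$ of positive semidefinite $M\times M$ matrices is given. For all $A\in\mathcal A$ and $z,w\in\mathcal Z$,

$$\sum_{m,m'}A_{mm'}\langle F_m(z)-F_m(w),\,F_{m'}(z)-F_{m'}(w)\rangle\le\|z-w\|^2.\tag{3}$$

The set $\mathcal S=\{\Sigma\succeq0:\operatorname{tr}(A\Sigma)\le1\ \ \forall A\in\mathcal A\}$ is bounded.

Thus the Gram matrix of the $M$ increments lies in $\|z-w\|^2\mathcal S$. The set $\mathcal S$ is compact and convex, and $0\preceq\Sigma'\preceq\Sigma\in\mathcal S$ implies $\Sigma'\in\mathcal S$. Any Lipschitz bound on a linear combination of components has the form (3). So does any mean-square bound on several combinations.

**Methods.** A method knows $a$, $c$, $\mathcal A$, $h$, the constants in Assumption 1, a point $z^0\in\mathcal Z$ and all values $F_m(z^0)$. It may buy $F_m(z)$ at any $z\in\mathcal Z$ for $c_m$. Randomization, adaptivity and computation are unrestricted. A *$B$-block method* may also buy one of $B$ equal, known coordinate blocks of $F_m(z)$ for $c_m/B$. A method has *budget $N$* if its expected cost is at most $N$ on every admissible problem.

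**The estimation error.** For $q\in\mathbb R^M$ put $c(q)=\sum_{m:q_m\ne0}c_m$. For $n\ge1$ define

$$e(n)^2=\max_{\Sigma\in\mathcal S}\ \inf_{c(q)<n}\ (a-q)^\top\Sigma\,(a-q).\tag{4}$$

The maximum exists by upper semicontinuity. The function $e$ is nonincreasing and vanishes for $n>C_0:=c(a)$. The number $L=e(1)$ is a Lipschitz constant of $F$, and we assume $L>0$. Put $t_i=2^ie(2^i)$ for $i\ge0$, and

$$\Gamma_-(N)=\max_{2^i\le N}t_i,\qquad \Gamma_+(N)=\Big(\sum_{2^i\le N}t_i^{2/3}\Big)^{3/2},\qquad\Gamma_\pm=\Gamma_\pm(\infty).$$

Then

$$\Gamma_-(N)\le\Gamma_+(N)\le\big(1+\log_2\min\{N,C_0\}\big)^{3/2}\,\Gamma_-(N).\tag{5}$$

If the $t_i$ are bounded by a sequence decaying geometrically on both sides of their maximum, the last factor can be replaced by a constant.

### 2.2. Unified theorem

**Theorem 1.** *Fix $a$, $c$ and $\mathcal A$ as above, and let $N\ge1$.*

**(a) Upper bounds.** *Under Assumptions 1 and 2, the following hold in every dimension, without block queries.*

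- *In case (M), a method with budget $N$ achieves*
$$\mathbb E\operatorname{Gap}(\hat z)\le4000\,\frac{R^2\,\Gamma_+(N)}{N}.$$
- *In case (SM), for $\varepsilon\le1/2$, the bound $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2\|z^0-z^*\|^2$ is achieved at expected cost $O\big((C_0+\Gamma_+/\mu)\log(1/\varepsilon)\big)$.*

**(b) Lower bounds.** *For every $B\ge1$ there are a dimension and a partition into $B$ equal blocks with the following property. Let $z^0=0$. For every $B$-block method with budget $N$ there is a problem satisfying Assumption 2, whose components come from bilinear functions with linear terms, such that:*

- *if $h$ is the indicator of the ball of diameter $R$ centred at $0$, then*
$$\mathbb E\operatorname{Gap}(\hat z)\ge\frac{R^2\,\Gamma_-(N)}{31000\,N};$$
- *if $h=\frac\mu2\|\cdot\|^2$, then $z^*\neq0$ and*
$$\mathbb E\|\hat z-z^*\|\ge\frac1{12}\exp\Big(-\frac{81\mu N}{\Gamma_-(N)}\Big)\|z^*\|.$$

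In case (SM), part (b) shows that relative accuracy $\varepsilon$ requires $\max\{N,C_0\}\ge\frac{\Gamma_-}{81\mu}\ln\frac1{12\varepsilon}$. This matches part (a), up to the factor in (5), when $\mu\le\Gamma_-/C_0$ and $\varepsilon$ is below an absolute constant.

#### Proof of the upper bounds

We first interpret (4).

**Lemma 1.** *For every $\delta>e(n)$ there is a random $q$ with $c(q)<n$ such that $O(z,w)=\sum_mq_m(F_m(z)-F_m(w))$ satisfies*

$$\mathbb E\|O(z,w)-(F(z)-F(w))\|^2\le\delta^2\|z-w\|^2\tag{6}$$

*for all admissible components and all $z,w\in\mathcal Z$.*

**Proof.** Let $\mathcal P$ be the convex hull of the matrices $(a-q)(a-q)^\top$ with $c(q)<n$. For a bilinear function on two convex sets, one of them compact, the maximum and infimum can be exchanged [22]. Hence $e(n)^2=\inf_{P\in\mathcal P}\max_{\Sigma\in\mathcal S}\operatorname{tr}(P\Sigma)$. A nearly optimal $P$ specifies the law of $q$. ∎

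These estimators may be biased, so the theorem of [1] does not apply to them. We use several of them together.

Let $O_0,\dots,O_J$ satisfy (6) with constants $\delta_0,\dots,\delta_J$. Each call uses fresh randomness, and $O_J\equiv0$. Set

$$K=2^J,\qquad p_j=2^{j-J},\qquad\Delta^2=\sum_{j=0}^J\frac{\delta_j^2}{4^j},\qquad 0<\gamma\le\frac1{100K\Delta}.$$

For $1\le j\le J$ put $r_j=p_{j-1}$ and $\alpha_j=5000\gamma^2\delta_j^2/p_j$. Then $\sum_j\alpha_j/r_j\le1$ and $\alpha:=\sum_j\alpha_j\le\frac12$.

> **Algorithm 1 (multilevel extra step).**
> Initialize $z$, $v_1,\dots,v_J$ and $w_0,\dots,w_J$ at $z^0$. Set $G_0=\dots=G_J=F(z^0)$. Repeat $K$ times:
>
> 1. Set $\bar z=(1-\alpha)z+\sum_j\alpha_jv_j$ and $x=\operatorname{prox}_{\gamma h}(\bar z-\gamma G_J)$.
> 2. Draw $\ell\in\{0,\dots,J\}$ with $\mathbb P(\ell\le j)=p_j$. For $j\ge\ell$ compute $H_j=G_j+O_j(x,w_j)$.
> 3. Set $g=H_J+\sum_{j=\ell}^{J-1}(H_j-H_{j+1})/p_j$ and $z^+=x-\gamma(g-G_J)$.
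> 4. Set $v_j^+=(1-r_j)v_j+r_jz^+$ for all $j\ge1$.
> 5. For $j>\ell$ set $w_j^+=x$ and $G_j^+=H_\ell$. Keep the other $w_j,G_j$.
>
> Return the average $\hat z$ of the $K$ points $x$.

The estimator $O_j$ is called $2^j$ times in expectation.

**Theorem 2.** *In case (M), the step $\gamma=1/(100K\Delta)$ gives $\mathbb E\operatorname{Gap}(\hat z)\le152\Delta R^2$. In case (SM), if $\Delta\le\mu/1000$, the step $\gamma=10/(\mu K)$ gives $\mathbb E\|\hat z-z^*\|^2\le\frac14\|z^0-z^*\|^2$.*

For the analysis, generate all of $H_0,\dots,H_J$ at every iteration, independently of $\ell$. For a vector $y$ defined at each iteration, write $[y]=\sum_{k<K}\mathbb E\|y^k\|^2$. All such sums below are finite, by induction on $k$. Put
$$A_j=[x-v_j],\qquad D_j=[x-w_j],\qquad W=[g-G_J].$$

**Lemma 2.** $\ 2\gamma^2W\le\sum_{j\ge1}\alpha_jA_j+2\gamma\Delta D_0$.

**Proof.** *Stored errors.* Define
$$\xi_j=O_j(x,w_j)-F(x)+F(w_j),\qquad E_j=G_j-F(w_j),\qquad b_j=E_{j+1}-E_j.$$
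Then $[\xi_j]\le\delta_j^2D_j$ and $H_j-H_{j+1}=\xi_j-\xi_{j+1}-b_j$.

By step 5, $b_j^+$ equals $b_j$ if $\ell>j$, equals $\xi_j$ if $\ell=j$, and is zero if $\ell<j$. Therefore
$$\mathbb E\|b_j^+\|^2\le(1-p_j)\mathbb E\|b_j\|^2+p_j\mathbb E\|\xi_j\|^2.$$
Since $b_j$ starts at zero, summation gives $[b_j]\le[\xi_j]$.

*Variance.* Let $y_j=H_j-H_{j+1}$, and recall that $H_J=G_J$. Averaging over $\ell$,
$$\mathbb E_\ell\|g-G_J\|^2=\sum_{i,j<J}\frac{\langle y_i,y_j\rangle}{\max\{p_i,p_j\}}\le\sum_{i,j<J}2^{-|i-j|/2}\frac{\|y_i\|\|y_j\|}{\sqrt{p_ip_j}}\le6\sum_{j<J}\frac{\|y_j\|^2}{p_j}.$$
We have $[y_j]\le6[\xi_j]+3[\xi_{j+1}]$ and $p_{j+1}=2p_j$. Hence

$$W\le72\sum_{j=0}^J\delta_j^2D_j/p_j.\tag{7}$$

*Reference points.* Fix $j\ge1$ and write $r=r_j$, $Y=[w_j-v_j]^{1/2}$ and $\beta=\sqrt{A_j}+\gamma\sqrt W$. The point $w_j$ is replaced by $x$ with probability $r$, so
$$[w_j^+-v_j]=(1-r)Y^2+rA_j.$$
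Also $[v_j^+-v_j]^{1/2}\le r\beta$. Initially $w_j=v_j$, and thus
$$Y\le[w_j^+-v_j^+]^{1/2}\le\sqrt{(1-r)Y^2+rA_j}+r\beta.$$
Multiply by $2Y$ and use $2Y\sqrt X\le Y^2+X$. This gives $Y^2\le\beta^2+2Y\beta$, so $Y\le(1+\sqrt2)\beta$. Consequently
$$D_j\le(\sqrt{A_j}+Y)^2\le18(A_j+\gamma^2W).$$

Substitution in (7) yields
$$\gamma^2W\le72\gamma^2K\delta_0^2D_0+0.26\sum_j\alpha_jA_j+0.13\,\gamma^2W.$$
The lemma follows from $\delta_0\le\Delta$ and $\gamma K\Delta\le1/100$. ∎

**Proof of Theorem 2.** The vector $s=(\bar z-x)/\gamma-G_J$ belongs to $\partial h(x)$, and $z^+=\bar z-\gamma(g+s)$. For every $u$,
$$2\gamma\langle g+s,x-u\rangle=\|\bar z-u\|^2-\|\bar z-x\|^2-\|z^+-u\|^2+\gamma^2\|g-G_J\|^2.$$
Introduce the Lyapunov function
$$V(u)=(1-\alpha)\|z-u\|^2+\sum_j\frac{\alpha_j}{r_j}\|v_j-u\|^2.$$
Its initial value is at most $2\|z^0-u\|^2$. The expression $\|\bar z-u\|^2-\|\bar z-x\|^2$ is affine in $\bar z$. Using this and convexity in step 4, we get

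$$2\gamma\langle g+s,x-u\rangle\le V(u)-V^+(u)-\sum_j\alpha_j\|x-v_j\|^2+\gamma^2\|g-G_J\|^2.\tag{8}$$

The pair $(w_0,G_0)$ never changes, so $H_0=F(x)+\xi_0$. Also $\mathbb E_\ell\, g=H_0$. Thus $F(x)=g-\zeta-\xi_0$, where the vectors $\zeta=g-H_0$ are martingale differences with $[\zeta]\le W$.

*Case (M).* For all $u\in\mathcal Z$,
$$-2\gamma\sum_k\langle\zeta^k,x^k-u\rangle\le-2\gamma\sum_k\langle\zeta^k,x^k-z^0\rangle+\gamma^2\Big\|\sum_k\zeta^k\Big\|^2+R^2.$$
The right side does not depend on $u$ and has mean at most $\gamma^2W+R^2$. By monotonicity and convexity,
$$K\operatorname{Gap}(\hat z)\le\sup_u\sum_k\langle F(x^k)+s^k,x^k-u\rangle.$$
Sum (8), and apply Lemma 2 with $D_0\le KR^2$ and $\mathbb E\|\xi_0\|\le\Delta R$. We obtain
$$2\gamma K\,\mathbb E\operatorname{Gap}(\hat z)\le3R^2+4\gamma K\Delta R^2,$$
which is the first claim.

*Case (SM).* Put $\rho=\|z^0-z^*\|$ and $P=[x-z^*]/K$, so that $D_0\le2K(P+\rho^2)$. We have $\langle F(x)+s,x-z^*\rangle\ge\mu\|x-z^*\|^2$. Summing (8) at $u=z^*$ gives
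$$20P\le2\rho^2+2\gamma\Delta D_0+2\gamma\Delta\sqrt{D_0KP}\le2\rho^2+0.08(P+\rho^2).$$
Hence $P\le\rho^2/4$, and Jensen's inequality finishes the proof. ∎

**Proof of Theorem 1(a).** Let $I=\lfloor\log_2N\rfloor$, $e_i=e(2^i)$ and $S=\sum_{i\le I}t_i^{2/3}$. Define
$$n_i=\frac NS\Big(\frac{e_i^2}{2^i}\Big)^{1/3},\qquad 0\le i\le I.$$
These numbers are nonincreasing, and $\sum_i2^in_i=N$.

Let $J$ be the least $j\ge0$ with $2^j\ge n_0$. For $j\le J$, let $i(j)$ be the least $i$ with $n_i\le2^j$, or $I$ if there is none. Take $O_j$ from Lemma 1 with $n=2^{i(j)}$. If $i(j)=0$, then $O_j\equiv0$ and costs nothing. In particular $O_J\equiv0$.

Consider the sum $\sum_je_{i(j)}^24^{-j}$. For $e_i>0$, the levels with $i(j)=i$ and $2^j\ge n_i$ contribute at most $\frac43e_i^2/n_i^2=\frac43\,2^in_iS^3/N^3$. The levels with $2^j<n_I$ contribute at most $\frac43e_I^2\le\frac{16}3S^3/N^2$. The total is at most $\frac{20}3S^3/N^2$. Taking each $\delta_j$ close enough to $e_{i(j)}$, we get
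$$\Delta\le3\Gamma_+(N)/N.$$

If $i(j)=i\ge1$, then $2^j<n_{i-1}$, and a call of $O_j$ costs less than $2^{i+1}$. The expected total cost is therefore at most $\sum_{i\ge1}2n_{i-1}2^{i+1}\le8N$.

In case (M) with $N\ge8$, use this construction with $N/8$ and apply Theorem 2. For $N<8$, take $J=0$, which needs no queries and has $\Delta=L\le8\Gamma_+(N)/N$.

In case (SM), use the construction with $N=\max\{1,3000\Gamma_+/\mu\}$. Restart it $\lceil\log_2(1/\varepsilon)\rceil$ times, paying $C_0$ for the value of $F$ at each new starting point. ∎

#### Proof of the lower bounds

Choose $n=2^i\le N$ with $n\,e(n)=\Gamma_-(N)$, and write $e=e(n)>0$.

For the matrix that attains (4), most of the sum may be easy to estimate. The next lemma removes that easy part without leaving $\mathcal S$.

**Lemma 3.** *There are a Euclidean space $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_B$ with summands of equal dimension, a unit vector $u$, and vectors $k_1,\dots,k_M$ such that:*

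1. *the Gram matrix of the $k_m$ lies in $\mathcal S$;*
2. *$\sum_ma_mk_m=e\,u$;*
3. *if $k_{m,b}$ denotes the part of $k_m$ in $\mathcal H_b$ and has price $c_m/B$, then every collection of these vectors of total price below $n/2$ spans a space $V$ with $\operatorname{dist}(u,V)^2\ge\frac14$.*

**Proof.** Let $g_1,\dots,g_M$ have a Gram matrix $\Sigma$ that attains (4). Put $g=\sum_ma_mg_m$, $u'=g/\|g\|$ and $\lambda=e/\|g\|\le1$. Let $D$ multiply $u'$ by $\lambda$ and fix its orthogonal complement. Set $k_m'=Dg_m$. Since $D$ is a contraction, the new Gram matrix is $\preceq\Sigma$. Also $\sum_ma_mk_m'=eu'$.

Take a nonzero vector $v=\sum_mq_mg_m$ with $c(q)<n$, and write $v=\sigma u'+v_\perp$. By (4),
$$e\le\operatorname{dist}(g,\mathbb Rv)=\|g\|\,\|v_\perp\|/\|v\|.$$
So $\|v_\perp\|\ge\lambda|\sigma|$, which means $\langle Dv,u'\rangle^2\le\frac12\|Dv\|^2$. Hence $u'$ has squared distance at least $\frac12$ from the span of any vectors $k_m'$ of total price below $n$.

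Now take $B$ copies of this space, and set $k_m=B^{-1/2}(k_m',\dots,k_m')$ and $u=B^{-1/2}(u',\dots,u')$. Properties 1 and 2 persist. In property 3, at least half of the blocks involve components with $\sum c_m<n$. Each such block contributes at least $1/(2B)$ to the squared distance. ∎

The next lemma shows that this price must be paid repeatedly along a chain.

**Lemma 4.** *Let $\kappa_1,\dots,\kappa_Q$ be a sequence of vectors $k_{m,b}$ of total price at most $2N$. Put $T=8(\lfloor4N/n\rfloor+1)$. For every $t\ge T$,*
$$\operatorname{dist}\Big(u^{\otimes t},\ \operatorname{span}\{\kappa_{i_1}\otimes\dots\otimes\kappa_{i_t}:\ i_1<\dots<i_t\}\Big)^2\ge\frac12.$$

**Proof.** Set $\tau_0=0$. Let $\tau_r$ be the first index at which the price accumulated after $\tau_{r-1}$ reaches $n/2$. This defines $\tau_1,\dots,\tau_{r_*}$ with $r_*\le4N/n$. Put $\tau_{r_*+1}=Q+1$.

For $r\le r_*+1$, let $P_r$ be the orthogonal projection onto $\operatorname{span}\{\kappa_i:\tau_{r-1}<i<\tau_r\}$. For larger $r$, put $P_r=0$. Lemma 3 gives $\|(I-P_r)u\|^2\ge\frac14$ for every $r$.

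For $\omega\in\{0,1\}^t$, define a tensor product $\Pi_\omega$ of $t$ projections. Its $s$-th factor is $P_r$ if $\omega_s=0$ and $I-P_r$ if $\omega_s=1$, where $r=1+\omega_1+\dots+\omega_{s-1}$. These projections are mutually orthogonal and sum to the identity.

Suppose $\Pi_\omega(\kappa_{i_1}\otimes\dots\otimes\kappa_{i_t})\ne0$ with increasing indices. Let $s_1<s_2<\cdots$ be the positions of the ones in $\omega$. We claim that $i_{s_r}\ge\tau_r$. By induction $i_{s_r}>\tau_{r-1}$, and $(I-P_r)\kappa_{i_{s_r}}\neq0$ excludes $i_{s_r}<\tau_r$. Since $\tau_{r_*+1}>Q$, the string $\omega$ has at most $r_*$ ones. Thus the projection
$$\Pi=\sum_{|\omega|>r_*}\Pi_\omega$$
annihilates the span in the statement.

The numbers $\|\Pi_\omega u^{\otimes t}\|^2$ form the law of the first $t$ symbols of a random string. Each symbol equals one with conditional probability at least $\frac14$. The mean waiting time for $r_*+1$ ones is therefore at most $4(r_*+1)\le t/2$. Markov's inequality gives $\|\Pi u^{\otimes t}\|^2\ge\frac12$. ∎

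**Proof of Theorem 1(b).** We treat both cases together, with $\mu=0$ in the first.

*Step 1: the components.* Let
$$\mathcal E=\mathbb R^B\oplus\mathcal H\oplus\mathcal H^{\otimes2}\oplus\dots\oplus\mathcal H^{\otimes(2T-1)}.$$
Let $\psi_0$ be the first basis vector of $\mathbb R^B$, regarded as the empty tensor product, and put $\psi_t=u^{\otimes t}$. Block $b$ of $\mathcal E$ is spanned by the $b$-th basis vector of $\mathbb R^B$ and the products whose last factor lies in $\mathcal H_b$. The blocks have equal dimension.

For $k\in\mathcal H$, let $C(k)$ append the factor $k$, so that $C(k)v=v\otimes k$. It is zero on the top tensor power and on the other basis vectors of $\mathbb R^B$. It is linear in $k$, and $\|C(k)\|\le\|k\|$. For $x,y\in\mathcal E$ define
$$S_m=\tfrac12\big(\langle k_m,u\rangle I-C(k_m)\big),\qquad f_m(x,y)=\langle y,S_mx\rangle-\tfrac\beta2\langle k_m,u\rangle\langle y,\psi_0\rangle,$$
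and $F_m=(\nabla_xf_m,-\nabla_yf_m)$. The number $\beta$ is chosen below. Block $b$ of $z=(x,y)$ consists of block $b$ of $x$ and block $b$ of $y$.

For every $q\in\mathbb R^M$ we have $\|\sum_mq_mS_m\|\le\|\sum_mq_mk_m\|$. So the Gram matrix of the increments is at most $\|z-w\|^2$ times that of the $k_m$. Assumption 2 follows.

*Step 2: the solution.* Let $S=\sum_ma_mS_m=\frac e2(I-C(u))$. Then
$$F(x,y)=\big(S^\top y,\ -Sx+\tfrac{e\beta}2\psi_0\big).$$
Define $\theta\ge0$ by $\sinh(\theta/2)=\mu/e$, so that $\theta\le2\mu/e$. For $\sigma>0$ and $0\le t<2T$, put
$$x_t=\sigma\cosh\big(\theta(2T-t-\tfrac12)\big),\qquad y_t=-\sigma\sinh\big(\theta(2T-t)\big).$$
With $y_{2T}=0$, these satisfy $\frac e2(y_t-y_{t+1})=-\mu x_t$ for all $t$, and $\frac e2(x_t-x_{t-1})=\mu y_t$ for $t\ge1$. Take $\beta=x_0-2\mu y_0/e$. Then $x^*=\sum_tx_t\psi_t$ and $y^*=\sum_ty_t\psi_t$ solve $F(z^*)+\mu z^*=0$. In the first case choose $\sigma$ so that $\|z^*\|=R/4$.

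The sequence $x_t$ is nonincreasing, $x_{t+T}\ge\exp(-\theta T)x_t$, and $|y_t|\le\exp(\theta/2)x_t$. Hence

$$\sum_{t\ge T}x_t^2\ge\tfrac12\exp(-2\theta T)\|x^*\|^2\ge\tfrac14\exp\big(-\theta(2T+1)\big)\|z^*\|^2.\tag{9}$$

*Step 3: what queries can generate.* A whole-component query counts as $B$ block queries. If the $i$-th query asks for block $b$ of $F_m$, put $\kappa_i=k_{m,b}$. Let $\mathcal K_i\subset\mathcal E$ be spanned by $\psi_0$ and the products $\kappa_{i_1}\otimes\dots\otimes\kappa_{i_t}$ with $i_1<\dots<i_t\le i$ and $t<2T$.

This space is invariant under the block projections. It is also invariant under every $C(k)^\top$, which removes the last factor. Block $b$ of $C(k_m)x$ equals $C(k_{m,b})x$. Therefore a query at a point of $\mathcal K_{i-1}\times\mathcal K_{i-1}$ has its answer in $\mathcal K_i\times\mathcal K_i$.

*Step 4: arbitrary methods.* Replace $\mathcal E$ by $\mathcal E\otimes\mathbb R^p$, every operator $X$ by $X\otimes I$, and $\psi_0$ by $\psi_0\otimes\phi$, where $\phi$ is a fixed unit vector. Present the functions $f_m(U^\top x,U^\top y)$ to the method. Here $U$ is block diagonal, with independent Haar orthogonal blocks. Assumption 2 and $h$ are unaffected. We describe all vectors in the unrotated coordinates.

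Fix the method's random seed, and stop the method before its cost exceeds $2N$. It then makes at most $Q=\lfloor2NB\rfloor$ queries.

Expose $U$ gradually. Maintain a subspace $\mathcal V$, a direct sum of subspaces of the blocks, on which $U$ is known. Initially $\mathcal V$ is spanned by $\psi_0\otimes\phi$. By invariance of Haar measure, each block of $U$ is conditionally a uniform isometry between the unexposed complements.

Suppose the method names a vector, namely the $x$ or $y$ part of a query or of its output. In each block, the unexposed part of this vector has a uniformly random direction orthogonal to $\mathcal V$. Generate these directions by projecting the blocks of a fresh standard Gaussian vector off $\mathcal V$, and add them to $\mathcal V$. Then compute the answer, add its two parts to $\mathcal V$, and expose $U$ on them.

At most $2(Q+1)$ Gaussian vectors are needed, so we draw them in advance. Regard each as a $\dim\mathcal E\times p$ matrix, and let $\mathcal Y\subset\mathbb R^p$ be the span of all their rows. The space $\mathcal E\otimes\mathcal Y$ contains these vectors and is invariant under every $X\otimes I$. By Step 3 and induction, after $i$ queries
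$$\mathcal V\subset\mathcal K_i\otimes\phi+\mathcal E\otimes\mathcal Y.$$
Consequently $\hat x\in\mathcal K\otimes\phi+\mathcal E\otimes\mathcal Y$, where $\mathcal K$ is the last of the spaces $\mathcal K_i$.

Let $v=(I-P_{\mathcal K})x^*$ and $\phi'=(I-P_{\mathcal Y})\phi$. The vector $v\otimes\phi'$ is orthogonal to $\hat x$. Testing against it gives
$$\|\hat x-x^*\otimes\phi\|\ge\|v\|\,\|\phi'\|.$$
The space $\mathcal K$ is the sum of its parts in the individual tensor powers. Lemma 4 holds for every sequence of queries, so $\|v\|^2\ge\frac12\sum_{t\ge T}x_t^2$.

The law of $\mathcal Y$ is rotation invariant, and its dimension is bounded independently of $p$. For large $p$ we therefore have $\|\phi'\|^2\ge\frac12$ with probability at least $\frac56$. By Markov's inequality, the method finishes within cost $2N$ with probability at least $\frac12$. Both events hold with probability at least $\frac13$. Together with (9), this gives

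$$\mathbb E\|\hat z-z^*\|\ge\tfrac1{12}\exp\big(-\theta(T+\tfrac12)\big)\|z^*\|.\tag{10}$$

This is an average over $U$ and the seed, so it holds for some fixed $U$.

*Step 5: conclusion.* Since $n\le N$, we have $T\le40N/n$ and $\theta(T+\frac12)\le81\mu N/(ne)$. This proves the second bound.

For the first, the linear part of $F$ is skew-symmetric and $F(z^*)=0$. Hence $\langle F(w),z-w\rangle=\langle z^*-w,F(z)\rangle$. Maximizing over $\|w\|\le R/2$ gives $\operatorname{Gap}(z)\ge\frac R4\|F(z)\|$. Since $C(u)^{2T}=0$, we have $\|S^{-1}\|\le4T/e$, and so $\|F(z)\|\ge\frac e{4T}\|z-z^*\|$. By (10) with $\theta=0$,
$$\mathbb E\operatorname{Gap}(\hat z)\ge\frac{R^2e}{768\,T}\ge\frac{R^2\,n\,e(n)}{30720\,N}.\qquad∎$$

### 2.3. Analysis for various settings

Write $\varepsilon^*(N)$ for the best dimension-free bound on the expected gap with budget $N$ in case (M). By Theorem 1, each setting requires only an estimate of (4). The computations are in the Appendix.

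- **Variance reduction** (A.1). Let $a_m=1/M$ and $c_m=1$, with components that are $L$-Lipschitz individually or in mean square. Then $\Gamma_\pm\asymp\sqrt ML$. This recovers the rate of [4] and of VR-ES in [1].

- **Similarity and clusters** (A.1). Split $L$-Lipschitz components into $k$ equal clusters. Suppose differences within a cluster are $\delta$-Lipschitz, with $\delta\le L$. For $N\ge M$,
$$\varepsilon^*(N)\asymp\frac{(\sqrt kL+\sqrt M\delta)R^2}{N}.$$

- **Smooth dependence on the sample** (A.2). Let $\xi_m$ be the cell centres of a dyadic grid in $[0,1]^s$, with $a_m=1/M$ and $c_m=1$. Suppose $F_m$ is $L$-Lipschitz and $F_m-F_{m'}$ is $L\|\xi_m-\xi_{m'}\|_\infty^\nu$-Lipschitz, where $0<\nu\le1$. With constants depending on $s$ and $\nu$,
$$\varepsilon^*(N)\asymp\frac{LR^2}N\cdot\begin{cases}\min\{N,M\}^{1/2-\nu/s},&s>2\nu,\\1,&s<2\nu.\end{cases}$$

- **Two operators with different prices** (A.3). Let $F=F_1+F_2$, with Lipschitz constants $L_1,L_2$. Then $\Gamma_\pm\asymp c_1L_1+c_2L_2$. This is the black-box form of the split between local work and communication in Local-ES [1].

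- **Kernel quadrature.** Let $\mathcal A$ consist of the inverse of one positive definite kernel matrix. A linear function on $\mathcal S$ is maximized at a matrix of rank at most one. By the proof of Lemma 1, $e(n)$ is then the optimal root-mean-square error of nonadaptive randomized linear quadrature with fewer than $n$ nodes, over the unit ball of the kernel space. Quadrature bounds thus transfer to VIs in both directions.

- **Power laws.** In any setting where $e(n)\asymp Ln^{-\alpha}$ for $n\le N$, with $\alpha\neq1$,
$$\varepsilon^*(N)\asymp LR^2N^{-\min\{\alpha,1\}}.$$
For $\alpha<1$, solving the VI costs as much as estimating a single increment. For $\alpha>1$, it costs as much as if exact values of $F$ had unit price.

- **Coordinates and sparsification.** Part (a) uses no block queries, while part (b) allows any fixed number of blocks. In every setting above, block sampling therefore improves the dimension-free rate by at most a constant, except for the logarithmic factor in (5) for general kernels. This includes block versions of Coord-ES, and of Quant-ES and QVR-ES with random block sparsification.

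## 3. Conclusion

Under any bounded family of quadratic smoothness conditions, the dimension-free complexity of a finite-sum monotone VI is determined by the static quantity (4), up to the factor in (5). The number $\max_n n\,e(n)$ plays the role that $\sqrt ML$ plays in variance reduction.

We have not determined the exact logarithmic power when many scales contribute equally, as for $e(n)\asymp1/n$. The lower bound needs a very large dimension. It does not cover quantization at the level of bits, smoothness conditions on separate coordinates, or nonsmooth components.

## Appendix. Analysis for various settings

Any random linear rule bounds $e(n)$ from above. Any single matrix $\Sigma\in\mathcal S$ bounds it from below.

### A.1. Variance reduction and clusters

We have $e(1)\le L$. Averaging $n-1$ uniform samples gives $e(n)^2\le2L^2/n$ for integers $n\ge2$. For $n>2k$, averaging $\lfloor(n-1)/k\rfloor$ samples from each cluster gives $e(n)^2\le2\delta^2/n$. Finally, $e(n)=0$ for $n>M$. Summing two geometric series yields $\Gamma_+=O(\sqrt kL+\sqrt M\delta)$.

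For the lower bound, let $\Sigma_{mm'}=L^2$ within clusters and $0$ otherwise. A rule with at most $k/2$ nonzero entries misses at least half of the clusters. Its squared error is at least $L^2/(2k)$, so $\Gamma_-=\Omega(\sqrt kL)$. The same argument with $\Sigma=\frac{\delta^2}2I$ and $M/2$ entries gives $\Gamma_-=\Omega(\sqrt M\delta)$.

The case $k=M$ is individual smoothness. The uniform sampling bound uses only mean-square smoothness, so both estimates also hold for that larger class.

### A.2. Smooth dependence on the sample

We use the classical stratification and bump arguments [13]. Divide $[0,1]^s$ into dyadic cubes of side $\eta$. Sampling one grid point independently from each cube has squared error at most $L^2\eta^{s+2\nu}$. Hence $e(n)=O(Ln^{-1/2-\nu/s})$.

For $n\le M/2$, choose the coarsest dyadic division with $\eta^{-s}\ge2n$. For each cube $Q$ define $f_Q\in\mathbb R^M$ by
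$$f_Q(m)=\tfrac L2\operatorname{dist}_\infty(\xi_m,\mathbb R^s\setminus Q)^\nu,$$
and put $\Sigma=\sum_Qf_Qf_Q^\top$. The supports are disjoint, and each $f_Q$ is $\nu$-Hölder with constant $L/2$. Therefore $\Sigma\in\mathcal S$.

At least a $2^{-s}$ fraction of the grid points of $Q$ lie at distance $\eta/4$ or more from its boundary. So $a^\top f_Q=\Omega(L\eta^{s+\nu})$. A rule with fewer than $n$ nodes misses at least half of the cubes, which gives $e(n)^2=\Omega(L^2\eta^{s+2\nu})$.

Thus $t_i\asymp L\,2^{i(1/2-\nu/s)}$ for $2^i\le M/2$. The upper estimate holds for all $i$, $t_0=L$, and $t_i=0$ for $2^i>M$. For $s\ne2\nu$ the sum defining $\Gamma_+(N)$ is geometric, and the stated rates follow.

### A.3. Two operators

Let $c_1\le c_2$. Then $e(n)\le L_1+L_2$ for $n\le c_1$. Evaluating $F_1$ gives $e(n)\le L_2$ for $n>c_1$, and $e(n)=0$ for $n>c_1+c_2$. Hence $\Gamma_+=O(c_1L_1+c_2L_2)$.

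For $\Sigma=\operatorname{diag}(L_1^2,L_2^2)$, a rule of price below $c_m$ has error at least $L_m$. Hence $\Gamma_-\ge\frac12\max\{c_1L_1,c_2L_2\}$.
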